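# On the Optimal Convergence Rate of Decentralized Stochastic Bilevel Optimization in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Gu and Thai (2023) solve nonconvex-strongly-convex stochastic bilevel problems on a network of $K$ participants with $\tilde O(1/(K\epsilon^{3/2}(1-\lambda)^2))$ oracle calls per participant. Later variance-reduced methods share the exponent $3/2$, which is optimal if the dimension may grow as $\epsilon$ shrinks. We show that, for problems with a minimizer at bounded distance, it is not optimal in any fixed dimension. With $d_x$ upper-level variables and $K=O(\epsilon^{-1/2})$ participants, each participant needs only

$$\tilde O\Big(\frac1{K\epsilon^{3/2-\omega}}\Big)\ \text{ calls},\qquad \omega=\frac{3}{\max\{d_x,4\}+2}.$$

The lower-level dimension and the data heterogeneity are arbitrary. The hidden constants depend on neither the dimensions nor the network. We also prove that the new exponent is optimal for $d_x\le4$ and for every $d_x\ge19$.

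## 1 Introduction

Many learning tasks fit a model with one objective and judge it with another. In hyperparameter optimization, for example, a few hyperparameters $x$ determine a much larger trained model $y^*(x)$. When $K$ participants hold the data, the problem is

$$\min_{x\in\mathbb R^{d_x}}F(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$. Participant $k$ samples $f^{(k)}=\mathbb E f^{(k)}(\cdot;\xi)$ and $g^{(k)}=\mathbb E g^{(k)}(\cdot;\zeta)$, and talks only to its neighbors. An *$\epsilon$-accuracy solution* is a random pair with

$$\mathbb E\big[\|\nabla F(x)\|^2+\|y-y^*(x)\|^2\big]\le\epsilon .$$

The fastest rate of Gao et al. (2023, Theorem 3 and Corollary 3) is that of their algorithm VRDBO. For identically distributed data and mean-square smooth losses, it needs $O(1/(K\epsilon^{3/2}(1-\lambda)^2))$ iterations, where $1-\lambda$ is the spectral gap. Its step size restricts this statement to $K=O(\epsilon^{-1/2})$.

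The exponent matches the lower bound of Arjevani et al. (2023). Their hard instances, however, have dimension polynomial in $1/\epsilon$, whereas a given bilevel problem has a fixed number of upper-level variables. The best exponent for such a problem was left undetermined.

Our contributions are as follows.

- We give a multilevel algorithm, MLDBO, that lowers the exponent from $3/2$ to $3/2-\omega$ for every $d_x$. It keeps the linear speedup and uses $\tilde O(\epsilon^{-1+\omega}/\sqrt{1-\lambda})$ communication rounds. For $d_x\le4$ it attains the rate $\tilde O(1/(K\epsilon))$ of mean estimation.
- Its main step tabulates the implicit function $F$ on a grid. For $d_x\ge 4$ this takes only polylogarithmically many samples per grid point on average, although every point has its own lower-level problem.
- We prove matching lower bounds for $d_x\le4$ and $d_x\ge19$, against all randomized algorithms with unlimited communication.

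For $5\le d_x\le18$ we improve the exponent but do not show that it is optimal.

## 2 Related Works

Ghadimi and Wang (2018) began the complexity analysis of stochastic bilevel optimization. Variance reduction gives $\tilde O(\epsilon^{-3/2})$ calls on one machine (Khanduri et al., 2021; Yang et al., 2021). Recent work sharpens the dependence on the condition number and settles the rate for oracles without mean-square smoothness (L. Chen et al., 2026; Gu et al., 2026; Pan and Yang, 2026). All these rates are dimension-free.

On networks, Zhang et al. (2023) extend the rate of VRDBO to heterogeneous data, with the factor $(1-\lambda)^{-4}$. Kong et al. (2024) study transient times without variance reduction. For single-level problems, H. Chen et al. (2026) obtain $O(\epsilon^{-3/2})$ samples with nearly optimal communication. We know of no earlier exponent below $3/2$ for the problem class studied here.

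The work closest to ours concerns stationary points in low dimension with *exact* oracles. Vavasis (1993) starts gradient descent at the best point of a grid, and we borrow that plan. Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) improve on it. Our allocation of samples across grids follows the multilevel Monte Carlo method of Heinrich and Sindambiwe (1999). That method needs unbiased samples of the function, which are unavailable for $F$, so we apply the idea to the lower-level optimality equation.

Our descent phase is standard. It combines the auxiliary variable of Dagréou et al. (2022) with the SPIDER estimator (Fang et al., 2018). Our lower bound takes the descending channel from Vavasis (1993) and the rarely revealed gradient from Arjevani et al. (2023). Its new ingredient is a system of thin walls whose positions are encrypted by one-time pads.

## 3 Preliminaries

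**Stochastic Hypergradient.** For $\theta=(x,y,v)$, define

$$G(\theta)=\big(\nabla_xf-\nabla^2_{xy}g\,v,\ \ \nabla_yg,\ \ \nabla^2_{yy}g\,v-\nabla_yf\big).$$

Let $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Implicit differentiation gives

$$G(x,y^*(x),v^*(x))=(\nabla F(x),0,0).$$

We write $G^{(k)}(\theta;\xi,\zeta)$ for the sampled version at participant $k$. An *oracle call* returns the gradients and matrix-vector products in this expression, for one sample at one point. Samples are independent and are accessed only through calls.

**Notations.** Put $d=d_x$, $\bar d=\max\{d,4\}$, $\omega=3/(\bar d+2)$ and $\ell=\log(e/\epsilon)$, with $0<\epsilon<1$. The initial point is $z_0=(x_0,y_0)$. Matrices carry the operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 1.** The network has a symmetric mixing matrix $W$ with $W\mathbf 1=\mathbf 1$, whose other eigenvalues have modulus at most $\lambda<1$.

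An *exchange* sums the participants' messages up a breadth-first spanning tree and sends the root's reply back down. It takes at most $2D$ rounds, where $D$ is the diameter. By Lemma 9, $D=O(\log(2K)/\sqrt{1-\lambda})$.

## 4 Decentralized Stochastic Bilevel Optimization Algorithms

**Variance-Reduced Descent.** Algorithm 1 first tunes $y$ and $v$ with $x$ frozen, and then moves all three variables. Here $\mathcal P$ is the projection onto $\{\|v\|\le\kappa\}$, where $\kappa=L/\mu$ is the condition number from Section 5.

> **Algorithm 1.** Input: $\hat x,T_0,T$. Set $\theta_{-T_0}=(\hat x,y_0,0)$. For $t=-T_0,\dots,T-1$:
>
> 1. If $t<0$ or $q$ divides $t$, let $u_t$ be the average of $G^{(k)}(\theta_t;\cdot)$ over $b_1$ fresh samples per participant.
> 2. Otherwise let $u_t$ be $u_{t-1}$ plus the average of $G^{(k)}(\theta_t;\cdot)-G^{(k)}(\theta_{t-1};\cdot)$ over $b_2$ fresh samples per participant.
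> 3. Set $x_{t+1}=x_t-\beta_1\mathbf 1_{t\ge0}\,u_t^x$, $\ y_{t+1}=y_t-\beta_2u_t^y$, $\ v_{t+1}=\mathcal P(v_t-\beta_2u_t^v)$.
>
> Output $(x_t,y_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Multilevel Decentralized Bilevel Optimization.** The leading cost of Algorithm 1 is proportional to $F(\hat x)-\min F$. MLDBO first makes this gap small.

Let $\mathcal G_j$ be the regular grid of $(2^j+1)^d$ points in $x_0+[-R,R]^d$, and let $\mathcal G_{-1}=\emptyset$. At each grid point we compute an approximate lower-level solution $y(x)$ and a value $\hat F(x)$.

For $j\ge1$, every $x\in\mathcal G_j\setminus\mathcal G_{j-1}$ is the midpoint of two *parents* $x^\pm\in\mathcal G_{j-1}$. They are obtained by moving all coordinates with odd grid index one step up, or all one step down. Write

$$z^\pm=(x^\pm,y(x^\pm)),\qquad \bar z=(x,\bar y)=\tfrac12(z^++z^-),\qquad w=\tfrac12(z^+-z^-),$$

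and put $\bar F=\frac12(\hat F(x^+)+\hat F(x^-))$. With $s$ uniform on $[0,1]$ and drawn afresh for each sample, define

$$\begin{aligned}
A_x(y)&=\nabla_yg^{(k)}(x,y;\zeta)-\tfrac12\big[\nabla_yg^{(k)}(z^+;\zeta)+\nabla_yg^{(k)}(z^-;\zeta)\big],\\
B_x(y)&=\big\langle\nabla_yf^{(k)}(x,\bar y+s(y-\bar y);\xi),\,y-\bar y\big\rangle-\tfrac12\big\langle\nabla f^{(k)}(\bar z+sw;\xi)-\nabla f^{(k)}(\bar z-sw;\xi),\,w\big\rangle .
\end{aligned}$$

At a corner $x\in\mathcal G_0$, put $\bar y=y_0$, $\bar F=0$ and $z=(x,y)$, and define

$$A_x(y)=\nabla_yg^{(k)}(z;\zeta),\qquad B_x(y)=\big\langle\nabla f^{(k)}(z_0+s(z-z_0);\xi),\,z-z_0\big\rangle .$$

The operator $\mathrm{Est}_j$ applies the median-of-means rule of Lemma 8 to $m$ independent groups of fresh samples. For $j\ge1$, a group has $N_j$ samples, each assigned by the root to an independent, uniformly random participant. For $j=0$, every participant contributes $\lceil N_0/K\rceil$ samples to each group.

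> **Algorithm 2 (MLDBO).**
>
> 1. If $\epsilon^{-\omega/2}<5$, set $\hat x=x_0$ and go to step 4. Otherwise let $J$ be the largest integer with $2^J+1\le\epsilon^{-\omega/2}$.
> 2. For $j=0,\dots,J$, and for all $x\in\mathcal G_j\setminus\mathcal G_{j-1}$ simultaneously:
>    - starting from $y=\bar y$, repeat $y\leftarrow y-\mathrm{Est}_j[A_x(y)]/L$ for $S$ steps, and call the result $y(x)$;
>    - set $\hat F(x)=\bar F+\mathrm{Est}_j[B_x(y(x))]$.
> 3. Let $\hat x$ minimize $\hat F$ over $\mathcal G_J$.
> 4. Run Algorithm 1 from $\hat x$.

The inner loop drives the lower-level gradient at $x$ to the *average of its values at the parents*. This equation has noise of second order in the grid spacing. Its errors also add across levels, without being multiplied by the condition number.

## 5 Convergence Analysis

**Assumption 2.** The function $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

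**Assumption 3.** The sampled losses $f^{(k)}$ and $g^{(k)}$ are $C^1$ and $C^2$, respectively. The sampled derivatives $\nabla f^{(k)}$, $\nabla_yg^{(k)}$, $\nabla^2_{xy}g^{(k)}$ and $\nabla^2_{yy}g^{(k)}$ are unbiased, with variance at most $\sigma^2$.

**Assumption 4.** Each of these sampled derivatives $X$ satisfies $\|X(z)-X(z')\|_{L^2}\le L\|z-z'\|$. Moreover, $\|\nabla_yf^{(k)}\|\le L$.

**Assumption 5.** The function $F$ has a global minimizer $x_*$, and $R\ge1$ bounds both $\|x_0-x_*\|$ and $\|y_0-y^*(x_0)\|$.

Assumptions 1–4 follow from the hypotheses of Theorem 3 of Gao et al. We read their smoothness conditions in mean square, as they name and use them, although their displays show first moments. We do not need their identical data distributions or samplewise strong convexity. Their bound is also stated through a minimizer $x_*$, but it depends on $F(x_0)-F(x_*)$, whereas ours depends on the distance $R$.

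Below, $C$ and $O(\cdot)$ hide constants that depend only on $\mu,L,\sigma,R$.

### 5.1 Convergence Rate of Algorithm 1

Let $Q=18\kappa^4(1+L+\sigma+1/\mu)$, and set

$$\beta_1=\frac1{14Q^6},\quad\beta_2=\frac1Q,\quad q=\lceil\epsilon^{-1/2}\rceil,\quad b_1=\Big\lceil\frac1{K\epsilon}\Big\rceil,\quad b_2=\Big\lceil\frac{384Q^{10}q}{K}\Big\rceil .$$

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that $\mathbb EF(\hat x)-\inf F\le\Delta$ and $\mathbb E\|y_0-y^*(\hat x)\|^2\le\Delta_y$. If $T_0\ge4Q^2\log((1+\Delta_y)/\epsilon)$, then Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla F(x_t)\|^2+\|y_t-y^*(x_t)\|^2\big]\le C\Big(\frac\Delta T+\epsilon\Big).\tag{2}$$

*It uses $T_0+T$ exchanges and $O\big(\frac{T_0+1}{K\epsilon}+\frac{T}{K\sqrt\epsilon}+T_0+T\big)$ calls per participant.*

Taking $\hat x=x_0$ gives the dimension-free bound $O(1/(K\epsilon^{3/2})+1/\epsilon)$, which remains available whenever the grid does not help.

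### 5.2 Convergence Rate of Algorithm 2

**Theorem 2.** *Let Assumptions 1–5 hold. There is a constant $C_*$, depending only on $\mu,L,\sigma,R$, with the following property. Set*

$$S=m=T_0=\lceil C_*\ell\rceil,\qquad N_j=\lceil C_*\ell^4\rceil16^{J-j},\qquad T=\lceil\ell\epsilon^{\omega-1}\rceil .$$

*Then, for all $d_x,d_y,K$ and $\epsilon$, the left side of (2) for MLDBO is at most $C\epsilon$. The algorithm uses $O(D\ell/\epsilon^{1-\omega})$ communication rounds, and the expected number of calls by each participant is*

$$O\Big(\frac{\ell^7}{K\epsilon^{3/2-\omega}}+\frac{\ell^2}{\epsilon^{1-\omega}}\Big).$$

The total number of calls is deterministic, and only their allocation is random. Rescaling $\epsilon$ by a constant gives the following.

**Corollary 1.** *For $K=O(\epsilon^{-1/2})$, MLDBO finds an $\epsilon$-accuracy solution at the cost shown in the last two rows below.*

| Method | Data | Calls per participant | Rounds |
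|---|---|---|---|
| Gao et al. (2023) | identical | $\tilde O\big(\frac{1}{K\epsilon^{3/2}(1-\lambda)^2}\big)$ | $O\big(\frac{1}{K\epsilon^{3/2}(1-\lambda)^2}\big)$ |
| Zhang et al. (2023) | arbitrary | $O\big(\frac{1}{K\epsilon^{3/2}(1-\lambda)^4}\big)$ | $O\big(\frac{1}{K\epsilon^{3/2}(1-\lambda)^4}\big)$ |
| MLDBO, any $d_x$ | arbitrary | $\tilde O\big(\frac1{K\epsilon^{3/2-\omega}}\big)$ | $\tilde O\big(\frac1{\epsilon^{1-\omega}\sqrt{1-\lambda}}\big)$ |
| MLDBO, $d_x\le4$ | arbitrary | $\tilde O\big(\frac1{K\epsilon}\big)$ | $\tilde O\big(\frac1{\sqrt{\epsilon(1-\lambda)}}\big)$ |

**Discussion.** The gain is the factor $\epsilon^{\omega}$. It is polynomial for every fixed $d_x$ and disappears as $d_x$ approaches $\log(1/\epsilon)$. The constants are polynomial in $R$, so if $R$ is unknown, the choice $R=\ell$ gives the same exponent for all small $\epsilon$.

The price is memory and message length. The grid phase stores $\tilde O(\epsilon^{\omega-3/2})$ vectors of length $d_y$ and may send as many over a link. No matrices are sent. We have not optimized the dependence on $\kappa$.

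### 5.3 Lower Bound

**Theorem 3.** *Fix $L\ge\mu>0$, $\sigma>0$ and $R\ge1$. There are $c,\epsilon_0>0$, depending only on these numbers, for which the following holds when $\epsilon\le\epsilon_0$. Suppose that a randomized algorithm makes at most $N$ calls in total, and finds an $\epsilon$-accuracy solution of every problem of upper-level dimension $d_x$ that satisfies Assumptions 2–5. Then*

1. *$N\ge c/\epsilon$ for every $d_x$;*
2. *$N\ge c/\epsilon^{3/2-\omega}$ for every $d_x\ge19$.*

*This holds even with identical participants, $d_y=1$, unlimited communication and arbitrary reuse of samples.*

**Corollary 2.** *Let $K=O(\epsilon^{-1/2})$. The optimal number of calls per participant is $\tilde\Theta(1/(K\epsilon))$ for $d_x\le4$, and*

$$\tilde\Theta\Big(K^{-1}\epsilon^{-\frac32\cdot\frac{d_x}{d_x+2}}\Big)\qquad\text{for }d_x\ge19 .$$

## 6 Conclusions

With a minimizer at bounded distance, the complexity of variance-reduced bilevel optimization falls below $\epsilon^{-3/2}$ in every fixed upper-level dimension. We determined its exponent except for $5\le d_x\le18$. Those dimensions, the logarithmic factors and the optimal number of rounds remain open. The results are theoretical, and we report no experiments.

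## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- H. Chen, K. Wei, L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.
- L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of 2026.
- F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.
- M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
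- H. Gao, B. Gu, M. T. Thai. On the convergence of distributed stochastic bilevel optimization algorithms over a network. *AISTATS*, 2023. arXiv:2206.15025.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 1999.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang, Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS*, 2021.
- B. Kong, S. Zhu, S. Lu, X. Huang, K. Yuan. Decentralized bilevel optimization: A perspective from transient iteration complexity. arXiv:2402.03167, 2024.
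- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- J. Yang, K. Ji, Y. Liang. Provably faster algorithms for bilevel optimization. *NeurIPS*, 2021.
- Y. Zhang, M. T. Thai, J. Wu, H. Gao. On the communication complexity of decentralized stochastic bilevel optimization. arXiv:2311.11342, 2023.

# Supplementary Materials

## A Proof

### A.1 Proof Sketch

**Theorem 1** follows from a potential that combines $F$ with the errors in $y$ and $v$.

**Theorem 2** balances two costs. Tabulating $F$ to accuracy $\delta^2$ on a grid of spacing $\delta$ takes about $\delta^{-\bar d}$ calls. It leaves a gap of about $\delta^2$, so the descent takes about $\delta^2\epsilon^{-3/2}$ calls. The two costs agree at $\delta^2=\epsilon^\omega$.

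**Theorem 3** hides the global minimizer in a well of width $\delta$. All other nearly stationary points lie at the end of a thin channel. The channel passes through about $\delta^2/\sqrt\epsilon$ locks, and each lock takes about $1/\epsilon$ calls to open.

### A.2 Proof of Theorem 1

Throughout, $\|v\|\le\kappa$. Write $r_y=\|y-y^*(x)\|$ and $r_v=\|v-v^*(x)\|$, and note that $\|v^*(x)\|\le\kappa$.

#### A.2.1 Characterization of $G$

**Lemma 1.** *The maps $G,y^*,v^*,\nabla F$ are $Q$-Lipschitz. Each sampled $G^{(k)}$ has variance at most $Q^2$ and is $Q$-Lipschitz in mean square. Moreover, $\|\nabla F(x)\|^2+r_y^2\le C\|G(\theta)\|^2$.*

*Proof.* By Jensen's inequality the expected derivatives are $L$-Lipschitz, so both second derivatives of $g^{(k)}$ have norm at most $L$. Each block of $G$ is therefore $3\kappa L$-Lipschitz. Each sampled block has standard deviation at most $2\kappa\sigma$ and mean-square Lipschitz constant at most $3\kappa L+\sigma$.

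Strong convexity makes $y^*$ $\kappa$-Lipschitz. It also gives

$$\mu\|v^*(x)-v^*(x')\|\le\|G_v(x,y^*(x),v^*(x'))\|\le(1+\kappa)^2L\|x-x'\|.$$

Thus $v^*$ is $4\kappa^3$-Lipschitz and $\nabla F$ is $18\kappa^4L$-Lipschitz. The last claim follows from

$$r_y\le Q\|G\|,\qquad r_v\le Q(\|G\|+Qr_y),\qquad\|\nabla F\|\le\|G\|+Q(r_y+r_v).\qquad\square$$

#### A.2.2 Characterization of One Step

Define $V=4Q^4r_y^2+r_v^2$ and $\Phi=(F-\inf F)/\beta_1+2Q^4V$. Consider a step with direction $u=G(\theta)+e$, and mark the new values by $+$.

**Lemma 2.** *If $x$ is frozen, then $V^+\le(1-\frac1{4Q^2})V+11Q^4\|e\|^2$. Otherwise, $\Phi^+\le\Phi-\frac18\|u\|^2+24Q^8\|e\|^2$.*

*Proof.* We can write $G_y=H(y-y^*)$ and $G_v=H'(v-v^*)+G_v(x,y,v^*)$. Here $\mu I\preceq H,H'\preceq LI$, and the last term has norm at most $Qr_y$. Hence

$$\begin{aligned}
r_y^+&\le(1-Q^{-2})r_y+Q^{-2}\big(Q\|e\|+Q^3\beta_1\|u^x\|\big),\\
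r_v^+&\le(1-Q^{-2})r_v+Q^{-2}\big(Q^2r_y+Q\|e\|+Q^3\beta_1\|u^x\|\big).
\end{aligned}$$

Squaring and using convexity gives

$$V^+-V\le Q^{-2}\big(-Q^4r_y^2-r_v^2+11Q^6\|e\|^2+11Q^{10}\beta_1^2\|u^x\|^2\big).$$

Replacing $\beta_1$ by $0$ proves the first claim.

For the second claim, smoothness of $F$ gives

$$\frac{F(x^+)-F(x)}{\beta_1}\le-\tfrac14\|u^x\|^2+\tfrac12\|u^x-\nabla F\|^2\le-\tfrac14\|u^x\|^2+\|e\|^2+Q^2(r_y^2+r_v^2).$$

Since $22Q^{12}\beta_1^2\le\frac18$, we obtain

$$\Phi^+-\Phi\le-\tfrac18\|u^x\|^2-Q^2(r_y^2+r_v^2)+23Q^8\|e\|^2 .$$

It remains to use $\|u^y\|^2+\|u^v\|^2\le2Q^2(r_y^2+r_v^2)+2\|e\|^2$. $\square$

#### A.2.3 Proof of Theorem 1

Let $e_t=u_t-G(\theta_t)$. A batch of $b_1$ samples per participant gives $\mathbb E\|e_t\|^2\le Q^2\epsilon$. By Lemma 2, the frozen steps therefore end with $\mathbb EV_0\le C\epsilon$, so $\mathbb E\Phi_0\le C(\Delta+\epsilon)$.

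Between multiples of $q$, the increments of $e_t$ are martingale differences. Their conditional variance is at most $Q^2\|u_{t-1}\|^2/(Kb_2)$, and each affects at most $q$ iterations. Consequently,

$$\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\le TQ^2\epsilon+\frac1{384Q^8}\sum_{t=0}^{T-1}\mathbb E\|u_t\|^2 .$$

Summing Lemma 2 gives $\frac1{16}\sum_t\mathbb E\|u_t\|^2\le\mathbb E\Phi_0+24Q^{10}T\epsilon$. Thus $\sum_t\mathbb E\|G(\theta_t)\|^2\le C(\Delta+T\epsilon)$, and Lemma 1 gives (2).

Each participant makes at most $(T_0+T/q+1)b_1+2Tb_2$ calls, which is the stated bound. $\square$

### A.3 Proof of Theorem 2

If the grid is skipped, then $\epsilon^\omega>1/25$ and $F(x_0)-F(x_*)\le QR^2/2\le C\epsilon^\omega$. Theorem 1 finishes this case.

Otherwise, the definition of $J$ gives

$$2\le J\le\ell,\qquad d\le2\ell,\qquad4^{-J}\le9\epsilon^\omega,\qquad(2^J+1)^{\bar d}\le\epsilon^{\omega-3/2}.\tag{3}$$

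#### A.3.1 Characterization of the Second Differences

**Lemma 3.** *At a point $x$ of level $j\ge1$, with $k$ uniformly random,*

$$\mathbb EA_x(y)=\nabla_yg(x,y)-\tfrac12\big[\nabla_yg(z^+)+\nabla_yg(z^-)\big],\qquad\mathbb EB_x(y)=f(x,y)-\tfrac12\big[f(z^+)+f(z^-)\big].$$

*Both $\|A_x(y)\|_{L^2}$ and $\|B_x(y)\|_{L^2}$ are at most $(L+\sigma)\|y-\bar y\|+L\|w\|^2$.*

*Proof.* The means follow from unbiasedness and integration over $s$. Put $\psi=\nabla_yg^{(k)}(\cdot;\zeta)$. Its Jacobian $\psi'$ is $2L$-Lipschitz in mean square, and

$$A_x(\bar y)=-\frac12\int_0^1\big[\psi'(\bar z+sw)-\psi'(\bar z-sw)\big]w\,ds .$$

Minkowski's inequality gives $\|A_x(\bar y)\|_{L^2}\le L\|w\|^2$. Also, $\|A_x(y)-A_x(\bar y)\|_{L^2}\le L\|y-\bar y\|$. The two terms of $B_x(y)$ have $L^2$ norms at most $(L+\sigma)\|y-\bar y\|$ and $L\|w\|^2$. $\square$

These bounds on uncentered moments hold for each $k$. This is why heterogeneity plays no role.

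#### A.3.2 Characterization of the Grid Errors

Put $\nu=4^{-J}/(J+1)$.

**Lemma 4.** *If $C_*$ is large enough, then with probability at least $1-\epsilon$, for all $j\le J$ and $x\in\mathcal G_j$,*

$$\|\nabla_yg(x,y(x))\|\le(j+1)\nu,\qquad|\hat F(x)+f(z_0)-f(x,y(x))|\le(j+1)\nu.\tag{4}$$

*Proof.* Call an estimate *accurate* if its error is at most $\nu/(2\kappa)$. We show by induction that, as long as all estimates are accurate, (4) holds and every sample used at level $j$ has standard deviation at most $C\ell4^{-j}$. Here $C$ does not depend on $C_*$.

Fix $x$. The mean of $A_x$ is the gradient of a $\mu$-strongly convex, $L$-smooth function of $y$. Let $y^\circ$ be its root. After $i$ accurate inner steps,

$$\|y_i-y^\circ\|\le(1-1/\kappa)^i\|\bar y-y^\circ\|+\nu/(2L).\tag{5}$$

*Level $0$.* Here $y^\circ=y^*(x)$, so $\|\bar y-y^\circ\|\le R+\kappa R\sqrt d\le C\sqrt\ell$. Thus $\|z-z_0\|\le C\sqrt\ell$ throughout. At each participant, $A_x$ has standard deviation at most $\sigma$, and $B_x$ has standard deviation at most

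$$(\sigma+L\|z-z_0\|)\|z-z_0\|\le C\ell .$$

The group means are unbiased for $\nabla_yg(z)$ and $f(z)-f(z_0)$.

*Level $j\ge1$.* By (4), $\|y(x^\pm)-y^*(x^\pm)\|\le4^{-J}/\mu$. Hence

$$\|w\|\le2(1+\kappa)R\sqrt d\,2^{-j}+4^{-J}/\mu\le C\sqrt\ell\,2^{-j}.$$

Lemma 3 gives $\|\bar y-y^\circ\|\le\kappa\|w\|^2$. By (5), $\|y_i-\bar y\|\le C\ell4^{-j}$ for every $i$. Lemma 3 now gives the required bound on the standard deviations.

*All levels.* For large $C_*$, (5) shows that the mean of $A_x(y_S)$ has norm at most $\nu$. Each of the two errors in (4) is therefore at most $\nu$ plus the average of the parents' errors, with no parent term at level $0$. This completes the induction.

Since $\nu\ge4^{-J}/(2\ell)$, our choice of $N_j$ makes the variance of a group mean at most $(\nu/2\kappa)^2/36$. By Lemma 8, a given estimate is the first inaccurate one with probability at most $e^{-m/8}$. There are at most $(S+1)\epsilon^{-3/2}$ estimates, so a union bound finishes the proof. $\square$

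#### A.3.3 Proof of Theorem 2

*Accuracy.* On the event of Lemma 4, every $x\in\mathcal G_J$ satisfies

$$|\hat F(x)+f(z_0)-F(x)|\le(1+\kappa)4^{-J}.$$

Some grid point is within $R\sqrt d\,2^{-J}$ of $x_*$, and $\nabla F(x_*)=0$. Hence $F(\hat x)-F(x_*)\le C\ell4^{-J}$ on this event.

In every case $\hat x$ lies in the cube, so $F(\hat x)-F(x_*)$ and $\|y_0-y^*(\hat x)\|^2$ are at most $C\ell$. Theorem 1 therefore applies with $\Delta=C\ell\epsilon^\omega$ and $\Delta_y=C\ell$, and gives accuracy $C\epsilon$.

*Cost.* The sequence $(2^j+1)^{\bar d}16^{J-j}$ is log-convex in $j$, so its maximum is at $j=0$ or $j=J$. Because $(\bar d-4)(J-1)\ge0$, we have $2^{\bar d}16^J\le16\cdot2^{\bar dJ}$. By (3), every term is at most $16\epsilon^{\omega-3/2}$. Therefore

$$\sum_{j=0}^J|\mathcal G_j|(S+1)mN_j\le C\ell^7\epsilon^{\omega-3/2}.$$

Each sample takes at most three calls, and each participant's expected share is $1/K$. Rounding at level $0$ adds $O(2^d\ell^2)$ calls per participant. Since $J\ge2$ and $\omega\le\frac12$, (3) gives $2^d\le\epsilon^{\omega/2-3/4}\le\epsilon^{\omega-1}$.

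The grid phase uses $O(\ell^2)$ exchanges. Adding the costs from Theorem 1 proves the theorem. $\square$

### A.4 Proof of Theorem 3

Take identical participants, $g(x,y)=\mu y^2/2$ and $z_0=0$, with $f$ independent of $y$. Then $F=f$. We may treat the whole network as one machine. Notation introduced in this section is local to it.

For part 1, let $f(x;\xi)=\frac L2\|x\|^2-\xi x_1$ with $\xi\sim\mathcal N(\pm2\sqrt\epsilon,\sigma^2)$. At every point, the squared gradient norms of the two problems sum to at least $8\epsilon$. If $N\le\sigma^2/(16\epsilon)$, Pinsker's inequality bounds the total variation distance between the two outputs by $1/2$. One of the two expected errors is then at least $2\epsilon$.

The rest of the section proves part 2. Unless stated otherwise, constants are absolute.

#### A.4.1 Construction

Let $n\ge64$ be a large power of two, and set

$$r=1/n,\qquad\delta=n^{-3\omega}/4,\qquad E=\lfloor\delta^2n^2\rfloor,\qquad P=En,\qquad\Lambda=E(6n+3).$$

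Since $\omega\le1/7$, we have $E\ge1$, $P\ge n^{3-6\omega}/32$ and $\Lambda\le7\delta^2n^3$.

Write the first 19 coordinates of $x$ as $(t,w)$, where $w=(a,b)\in\mathbb R^9\times\mathbb R^9$. We call $t$ the *time*.

**Pads and keys.** Draw independent uniform *pads* $\pi_1,\dots,\pi_P\in[0,1)^9$. Define *keys* by $s_0=0$ and $s_i=s_{i-1}+\pi_i\bmod1$. For $0\le e\le E$, put $c_e=\lfloor ns_{en}\rfloor\in\mathbb Z^9$.

**Boxes.** Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $\chi'<0$ on $(1,2)$. A *box* with center $(p,p')$ and half-widths $h,h'$ is the function

$$[p,h;\,p',h'](a,b)=\prod_{l=1}^9\chi\Big(\frac{a_l-p_l}{h}\Big)\chi\Big(\frac{b_l-p'_l}{h'}\Big).$$

Its *core* is the set where it equals $1$.

**Moves.** A move occupies a unit time interval $[t_0,t_0+1]$ and uses the interpolation weight $\gamma=1-\chi(1+t-t_0)$. A *slide* interpolates the center and half-widths of a box. A *fade* replaces a box $\Pi$ by another box $\Pi'$ through $(1-\gamma)\Pi+\gamma\Pi'$.

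We define two functions $\phi(t,w)$ and $\psi(t,w)$ over $E$ epochs, starting at time $0$. In epoch $e$, write $c=c_{e-1}$, $c'=c_e$, $s=s_{(e-1)n}$ and $s'=s_{en}$. The epoch starts with $\phi=\psi=[c,8;c,8]$ and consists of the following $6n+3$ moves. A function that is not mentioned stays fixed.

1. Slide $\phi$ to $[c+s,r;\,c+s,r]$.
2. In $n$ equal slides, take $\psi$ to $[c,n+16;\,c,8]$.
3. For $i=(e-1)n+1,\dots,en$, perform *lock $i$*:
   - (a) slide $\phi$ to the *wide box* $[c+s_{i-1},2;\,c+s_{i-1},r]$;
   - (b) fade $\phi$ to the *hole* $[c+s_{i-1}+\pi_i,18r;\,c+s_{i-1},r]$;
   - (c) slide $\phi$ to $[c+s_i,r;\,c+s_i,r]$.
4. In $n$ equal slides, take $\phi$ to $[c'+s',r;\,c+s',r]$.
5. Fade $\psi$ to $[c',8;\,c,8]$.
6. Slide $\phi$ to $[c',8;\,c,8]$.
7. In $n$ equal slides, take both functions to $[c',8;\,c',8]$.

Outside $[0,\Lambda]$, both functions are constant in $t$.

**The channel.** Choose a smooth $M(t)$ that equals $7+2t$ on $[-2,\Lambda]$, is constant on each side of $[-3,\Lambda+1]$, and satisfies $0\le M'\le2$. Let $B(t)$ be twice the starting time of the latest epoch to have begun, with $B=0$ for $t<0$. Put

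$$A=M-B\in[1,Cn],\qquad U=A\phi+B\psi .$$

The function $U$ is smooth. Indeed, all derivatives of $\gamma$ vanish at the ends of a move, and $\phi=\psi$ whenever $B$ jumps.

**The hints.** For $-\log_2n\le j\le4$ and $u\in\mathbb R^9$, define

$$H_j(u)=\int_{\|u\|}^\infty\big[\chi(2^{-j}\rho)-\chi(2^{1-j}\rho)\big]\,d\rho,\qquad H=\sum_jH_j .$$

Each $H_j$ is supported in $\{\|u\|\le2^{j+1}\}$. It satisfies $0\le H_j\le2^{j+1}$, $\|\nabla H_j\|\le1$ and $\|\nabla^2H_j\|\le C2^{-j}$. The sum telescopes, so $0\le H\le32$, $\|\nabla H\|\le1$, and

$$\nabla H(u)=-u/\|u\|\qquad\text{for }r\le\|u\|\le16.\tag{6}$$

Let $\gamma_i(t)$ equal $\gamma$, $1$ and $1-\gamma$ in the three moves of lock $i$, and $0$ at all other times.

**The objective.** Fix a smooth $\tau$ with $|\tau'|\le1$, such that $\tau(t)=t$ for $t\ge0$ and $\tau'(t)=-1$ for $t\le-2$. For a small absolute constant $\eta\in(0,1)$, set

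$$\Psi=\tau(t)-U(t,w)+\frac\eta4\sqrt{1+\|w\|^2}-\eta\sum_{i=1}^P\gamma_i(t)H(a-b-\pi_i).$$

Draw $o$ independently and uniformly from the ball of radius $1/2$ in $\mathbb R^d$. The *well* is $\Omega(x)=4\Lambda\chi(\|x-o\|/\delta)$. We take

$$f=\alpha n^{-3}(\Psi-\Omega),$$

where $\alpha>0$ depends only on $L$ and $\sigma$.

A sample $\xi$ is an array of independent Bernoulli variables $\xi_{ij}$ with means $p_j=n^{-6}8^{-j}\le1$. The sampled loss $f(\cdot;\xi)$ replaces $H$ in lock $i$ by $\sum_j(\xi_{ij}/p_j)H_j$.

#### A.4.2 Characterization of the Objective

**Lemma 5.** *For small enough $\alpha$, Assumptions 2–5 hold for every choice of the pads and of $o$.*

*Proof.* In each move, centers and half-widths change by at most $8$ per coordinate. The half-widths of $\phi$ are at least $r$, and those of $\psi$ are at least $8$. Hence

$$\|\nabla^2(\Psi-\Omega)\|\le C\big(n/r^2+\Lambda+1/r+\Lambda/\delta^2\big)\le Cn^3.$$

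At any time, at most one lock contributes noise. By independence over $j$, the sampled gradient and Hessian have variance at most

$$C\alpha^2n^{-6}\sum_{j\le4}(1+4^{-j})/p_j\le C\alpha^2.$$

For the Hessian we use the Frobenius norm, as the noise involves only 19 coordinates. Integrating along segments gives mean-square smoothness with constant $C\alpha$.

Finally, $\Psi>-3\Lambda$ everywhere, while $(\Psi-\Omega)(o)\le1-4\Lambda$. A global minimizer therefore exists in the support of the well, which lies in the unit ball. $\square$

**Lemma 6.** *There is an absolute $\eta_0>0$ such that $\|\nabla\Psi(t,w)\|\ge\eta_0$, unless $t\ge\Lambda$ and $w$ is in the support of the final box.*

*Proof.* **Times outside $[0,\Lambda]$.** For $t\le-2$ we have $\partial_t\Psi\le-1$. The same holds for $-2\le t\le0$ if $\|w\|_\infty\le8$. If instead $\|w\|_\infty>8$, the derivative along $w/\|w\|$ is at least $\eta/8$. For $t\ge\Lambda$ and $w$ outside the final box, $\partial_t\Psi=1$.

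**The exceptional region.** Suppose that $t$ is in move 3(b) of lock $i$ and that $w$ is in the support of the wide box. Suppose also that $v=a-(c+s_{i-1}+\pi_i)$ satisfies $\|v\|_\infty>18r$.

Put $u=a-b-\pi_i$. Then $\|u-v\|\le6r\le\|v\|/3$ and $\|v\|\le15$. So $r\le\|u\|\le16$ and $\langle u,v\rangle\ge\frac12\|u\|\|v\|$.

Differentiate in the block $a$ along $v/\|v\|$. The term $-A\phi$ has a nonnegative derivative, because the hole's center lies in the cores of both boxes of the fade. The function $\psi$ is locally constant here. By (6), the derivative of $\Psi$ is at least $\eta/2-\eta/4=\eta/4$.

**All remaining points.** It suffices to bound $\|\nabla(t-U)\|$ below by an absolute constant, since the other terms of $\Psi$ have gradient at most $C\eta$.

At every time, the cores of all boxes present share a point: the center of $\phi$, or of the hole in move 3(b). In each coordinate of $w$, the partial derivatives of these boxes therefore have the same sign. This gives

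$$\Gamma:=\|\nabla_wU\|_1=A\|\nabla_w\phi\|_1+B\|\nabla_w\psi\|_1 .$$

The time derivatives behave as follows.

- A sliding box $\Pi$ satisfies $|\partial_t\Pi|\le C\|\nabla_w\Pi\|_1$, by the chain rule and the bounded speeds.
- At the remaining points of move 3(b), $\partial_t\phi=0$, and $\phi$ agrees with the hole to first order.
- In move 5, $\partial_t\psi\le0$ everywhere, and $\partial_t\psi=0$ on the support of $\phi$.

Consequently,

$$\partial_t(t-U)=1-2\phi+\varsigma+O(\Gamma),$$

where $\varsigma\ge0$, and $\varsigma=0$ wherever $\phi>0$.

If $\phi\notin[\frac14,\frac34]$, this gives $|\partial_t(t-U)|+C\Gamma\ge\frac12$. If $\phi\in[\frac14,\frac34]$, then one of its 18 factors lies in $[\frac14,(\frac34)^{1/18}]$, and the product of the others is at least $\frac14$. Since its half-widths are at most $8$ and $A\ge1$, $\Gamma$ is at least an absolute constant. $\square$

#### A.4.3 Characterization of the Information in a Call

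At each time, $U$ is a sum of at most three boxes with nonrandom weights.

**Lemma 7.** *Each of these boxes has a nonrandom label $i\in\{0,\dots,P\}$ with two properties.*

1. *The box is determined by $\pi_1,\dots,\pi_i$.*
2. *For each $(t,w)$ there is a nonrandom set $Z$ of volume at most $Cr^9$, such that $w$ lies in the support of the box only if $s_i\in Z$.*

*The final box has label $P$.*

*Proof.* Before time $0$, use label $0$. In epoch $e$, use the following table, where distances are in the maximum norm.

| Box | Label | Condition on its support |
|---|---|---|
| $\phi$ in 1; $\psi$ in 1–4; outgoing box in 5 | $(e-1)n$ | $b$ within $17$ of $c$ |
| $\phi$ in 2 | $(e-1)n$ | $b$ within $2r$ of $s$, modulo $1$ |
| $\phi$ in 3(a); wide box in 3(b) | $i-1$ | $b$ within $2r$ of $s_{i-1}$, modulo $1$ |
| hole in 3(b) | $i$ | $a$ within $36r$ of $s_i$, modulo $1$ |
| $\phi$ in 3(c) | $i$ | $a$ within $36r$ of $s_i+(1-\gamma)\{0,1\}^9$, modulo $1$ |
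| $\phi$ in 4–5 | $en$ | $b$ within $2r$ of $s'$, modulo $1$ |
| incoming box in 5; $\phi,\psi$ in 6–7 and, if $e=E$, after $\Lambda$ | $en$ | $a$ within $17$ of $c'$ |

Each $c_e$ is an integer vector within distance $1$ of $ns_{en}$. Every condition therefore confines the key to a bounded number of cubes of side $O(r)$. $\square$

#### A.4.4 Proof of Part 2

Condition on the algorithm's internal randomness, and count its output as one more call. Suppose that there are $N\le\eta_1n^{9-6\omega}$ calls, for a small absolute constant $\eta_1$.

The *package* of lock $i$ consists of $\pi_i$ and the variables $\xi_{ij}$ of all samples. Different packages are independent.

A call whose time falls in lock $i$ *tests* that lock. The test succeeds if, for some $j$, the chosen sample has $\xi_{ij}=1$ and $\|a-b-\pi_i\|\le2^{j+1}$. If it fails, the sampled hint contributes nothing to the answer. A fixed test succeeds with probability at most

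$$\sum_{j\le4}p_j2^{9(j+2)}\le C_1n^{-6}.$$

**A simulated run.** All locks start closed. A lock is *opened* when a test of it succeeds, or when it has been tested $m_0=\lfloor n^6/(2C_1)\rfloor$ times. After the test for the current call, if there is one, let $I$ be the largest integer such that locks $1,\dots,I$ are all open. We answer the call using the sampled loss with the well and all boxes of label greater than $I$ deleted.

The *history* consists of the calls, the test results and the opened packages. By Lemma 7, it determines all simulated answers.

Each step inspects at most one package, so the packages remain independent given the history. A closed package is conditioned only on the failure of fewer than $m_0$ specified tests. That event has prior probability at least $1/2$. Hence the pad of a closed lock has conditional density at most $2$, and its next test succeeds with probability at most $2C_1n^{-6}$.

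We now bound three events in the simulated run.

1. *All locks are opened.* The expected number opened is at most $2C_1n^{-6}N+N/m_0\le6C_1n^{-6}N$. Since $P\ge n^{3-6\omega}/32$, Markov's inequality bounds the probability by $C\eta_1$.

2. *A call lands in the support of a deleted box.* Let $i>I$ be the label of the box. Modulo $1$, the key $s_i$ is the closed pad $\pi_{I+1}$ plus a conditionally independent vector. It therefore has conditional density at most $2$. By Lemma 7, the probability over all calls is at most $CNr^9\le C\eta_1$.

3. *A call lands in the support of the well.* The simulated run is independent of $o$. Since $3\omega(d+2)=9$, the probability is at most $N(4\delta)^d\le\eta_1$.

For small $\eta_1$, none of these events occurs with probability at least $1/2$. In that case, by induction on the calls, the real and simulated runs coincide. The output then avoids the well. If its time is at least $\Lambda$, it also avoids the final box, whose label $P$ exceeds $I$. By Lemma 6, its gradient has norm at least $\alpha\eta_0n^{-3}$.

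Choose $n$ to be the largest power of two with $(\alpha\eta_0n^{-3})^2\ge4\epsilon$. Averaged over the pads and $o$, the output satisfies $\mathbb E\|\nabla F\|^2\ge2\epsilon$. So the same holds for some fixed instance, which is admissible by Lemma 5. Since $n^6=\Theta(1/\epsilon)$, a successful algorithm needs at least a constant times $n^{9-6\omega}=\Theta(\epsilon^{\omega-3/2})$ calls. $\square$

### A.5 Additional Lemmas

Both lemmas are classical. We include their short proofs.

**Lemma 8** (Nemirovski and Yudin, 1983). *Let $X_1,\dots,X_m$ be independent random vectors with a common mean and variance at most $h^2/36$. Select the $X_i$ that minimizes the radius of a ball around it containing more than half of the vectors. With probability at least $1-e^{-m/8}$, it lies within $h$ of the mean.*

*Proof.* Call a vector good if it lies within $h/3$ of the mean. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-m/8}$. In that case the selected ball has radius at most $2h/3$ and contains a good vector. $\square$

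**Lemma 9** (Chung et al., 1994). *Under Assumption 1, $D=O(\log(2K)/\sqrt{1-\lambda})$.*

*Proof.* If $\lambda=0$, the graph is complete. Otherwise, let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$. Every entry of $\mathcal T_m(W/\lambda)$ is at least $\mathcal T_m(1/\lambda)/K-1$, and $\mathcal T_m(1/\lambda)\ge\frac12(1+\sqrt{1-\lambda})^m$. All entries are therefore positive for some $m=O(\log(2K)/\sqrt{1-\lambda})$, which forces $D\le m$. $\square$
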